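# Behavioral mean-variance portfolio selection under general probability distortions: existence and the exact efficient frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper solves the continuous-time behavioral mean-variance problem of Bi, Jin, and Meng (2018) in a complete market. The pricing kernel need only be integrable, and the probability distortions on gains and losses need only be continuous and strictly increasing. The earlier solution scheme requires shape conditions and ends with an unsolved three-dimensional minimization. We show that the minimal variance is determined by the area under the minimum of two explicit convex functions, maximized over one scalar splitting point. An optimal terminal wealth exists if and only if some two-sided digital bet with zero behavioral mean has a negative price and one explicit integral is finite. We find all optimal solutions and determine when they are square integrable. We also solve the problem with bankruptcy prohibition, where feasibility alone implies existence. For constant market coefficients, the results extend to convex cone constraints, such as no-shorting, that leave some risk premium available.

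## 1. Introduction

In the portfolio theory of Markowitz (1952), an investor fixes a target for the mean of terminal wealth and makes the variance as small as possible. Zhou and Li (2000) solved the continuous-time problem. Li, Zhou, and Lim (2002) added a no-shorting constraint, Bielecki, Jin, Pliska, and Zhou (2005) prohibited bankruptcy, and Li and Xu (2016) combined the two restrictions.

These models weight outcomes by their true probabilities. In the dual theory of Yaari (1987) and the cumulative prospect theory of Tversky and Kahneman (1992), tail probabilities are first distorted. The latter theory uses one distortion for gains and another for losses.

Jin and Zhou (2008) treated portfolio selection under prospect theory by passing to quantiles and splitting wealth into gains and losses. He and Zhou (2011) developed the general quantile formulation. Zhang, Jin, and Zhou (2011) added a bound on losses, and Rásonyi and Rodrigues (2013) studied well-posedness and existence. For a single distortion, Xia and Zhou (2016) and Xu (2016) removed earlier monotonicity conditions by means of concave envelopes; see Liu, Liu, and Shen (2026) for a recent extension. Boudt, Dragun, and Vanduffel (2022), Chen and Xu (2026), and Li, Peng, Shao, and Teo (2026) combine a single distortion with a constraint on the ordinary, undistorted variance.

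The closest work is Bi, Jin, and Meng (2018), which follows the mean-semivariance study of Bi, Zhong, and Zhou (2013). There both the mean and the variance are distorted, with separate distortions for gains and losses. The authors assume an atomless pricing kernel and differentiable distortions. They solve the gain and loss subproblems when two associated functions $M_\pm$ have two monotone pieces, and remark that finitely many pieces can be handled similarly. What remains is a minimization over three parameters, their problem (4.1), whose objective contains four implicitly defined multipliers. They do not determine whether this minimum is positive or attained. They conjecture that the frontier is quadratic, and leave bankruptcy prohibition and no-shorting open. (A mean-risk variant appears in Bi and Li (2023). We were unable to consult its text and make no comparison with it.)

When does the behavioral mean-variance problem have a solution, and what is its frontier? Envelope methods apply to each subproblem, but the full problem is nonconvex even in the quantile, because the weight of an outcome depends on its sign. We keep the splitting of Jin and Zhou (2008) and use tail probabilities as decision variables, as Xu and Zhou (2013) did in optimal stopping. At a given splitting point the Lagrangian can be maximized level by level. Without a bound on losses, the mean constraint then reduces to the crossing of two convex curves.

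Our contribution has three parts. The first two concern a complete market with any integrable pricing kernel and any continuous, strictly increasing distortions. First, we give necessary and sufficient conditions for feasibility and for existence, a formula for the frontier, and all optimal solutions (Theorem 4.1). One consequence is that the numerical example of Bi et al. (2018) has infimal variance zero and no optimal solution. Second, we solve the problem with a bound on losses, which includes bankruptcy prohibition (Theorem 4.2). For constant coefficients we also allow cone constraints that leave some risk premium available (Theorem 6.1). Third, we examine the scalar maximization left in Theorem 4.1. Under monotonicity conditions it reduces to one equation (Theorem 4.3). In general its set of maximizers can be any nonempty compact subset of $(0,1)$ (Theorem 4.4).

Section 2 formulates the problem and settles feasibility. Section 3 treats the positive and negative parts, and Section 4 derives the optimal wealth. Section 5 contains examples, Section 6 gives the frontier and the strategy, and Section 7 concludes.

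## 2. Problem formulation

Sections 2.1 and 2.2 describe the market and the problem. Section 2.3 expresses prices through tail probabilities, and Section 2.4 characterizes feasibility.

### 2.1. The financial market

Let $W$ be an $m$-dimensional Brownian motion on $[0,T]$, with augmented natural filtration $\{\mathcal F_t\}$. The interest rate $r$, the excess return vector $B$ and the invertible volatility matrix $\sigma$ are progressively measurable. Put $\theta=\sigma^{-1}B$ and assume $\int_0^T(|r|+|\sigma|^2+|\theta|^2)dt<\infty$ a.s. If $\pi(t)$ is the vector of amounts held in the stocks, wealth satisfies
$$
dx(t)=[r(t)x(t)+B(t)^\top\pi(t)]dt+\pi(t)^\top\sigma(t)dW(t),\qquad x(0)=x_0>0. \tag{2.1}
$$
The pricing kernel is $\rho:=\rho(T)$, where
$$
\rho(t)=\exp\Big\{-\int_0^t\big(r+\tfrac12|\theta|^2\big)ds-\int_0^t\theta^\top dW\Big\}.
$$

**Assumption 2.1.** $\bar\rho:=\mathbb E\rho<\infty$.

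The law of $\rho$ may have atoms. A progressively measurable $\pi$ is admissible if $\int_0^T|\sigma^\top\pi|^2dt<\infty$ a.s. and $\rho(t)x(t)$ is a supermartingale. In that case $\mathbb E[\rho x(T)]\le x_0$.

Conversely, let $X$ be $\mathcal F_T$-measurable with $\mathbb E[\rho|X|]<\infty$ and $\mathbb E[\rho X]=x_0$. By martingale representation, $X$ is replicated by the admissible portfolio given by
$$
\rho(t)x(t)=\mathbb E[\rho X\mid\mathcal F_t]=x_0+\int_0^t\zeta^\top dW,\qquad \pi(t)=(\sigma(t)^\top)^{-1}\Big[\frac{\zeta(t)}{\rho(t)}+x(t)\theta(t)\Big]. \tag{2.2}
$$

### 2.2. The behavioral mean-variance problem

**Definition 2.1.** A probability distortion is a continuous, strictly increasing map of $[0,1]$ onto itself.

Fix distortions $w_+$ for gains and $w_-$ for losses. For a random variable $Y$ and $y>0$, write $P_Y(y)=\mathbb P(Y>y)$ and $N_Y(y)=\mathbb P(Y<-y)$. Define
$$
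\widetilde{\mathbb E}(Y)=\int_0^\infty[w_+(P_Y)-w_-(N_Y)]\,dy,\qquad
\widetilde V(Y)=\int_0^\infty2y\,[w_+(P_Y)+w_-(N_Y)]\,dy. \tag{2.3}
$$
A *claim* is an $\mathcal F_T$-measurable $Y$ with $\mathbb E[\rho|Y|]<\infty$ and $\widetilde V(Y)<\infty$. Its *premium* $\Pi(Y)=-\mathbb E[\rho Y]$ is the amount received for accepting it.

Given a target $k$, the investor minimizes $\widetilde V(x(T)-k)$ subject to $\widetilde{\mathbb E}(x(T)-k)=0$.

**Assumption 2.2.** $\delta:=k\bar\rho-x_0>0$.

Thus the target cannot be reached without risk. We also allow a loss limit $L\in(0,\infty]$. In terms of $Y=x(T)-k$, the problem is
$$
\min\ \widetilde V(Y)\quad\text{over claims with}\quad \widetilde{\mathbb E}(Y)=0,\quad \Pi(Y)\ge\delta,\quad Y\ge-L. \tag{2.4}
$$
Its value is denoted by $V^*$, with $\inf\emptyset=\infty$.

A feasible claim is nonzero, so it has $\widetilde V(Y)>0$. If $\Pi(Y)>\delta$, multiplying by $\delta/\Pi(Y)$ preserves feasibility and lowers $\widetilde V$. Hence requiring $\Pi(Y)=\delta$ changes neither the value nor the optimal solutions, and these are replicated by (2.2).

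Problem (2.7) of Bi et al. (2018) is the case $L=\infty$, with the extra requirement $\mathbb EY^2<\infty$. Theorem 4.1 covers the problem with and without that requirement. The case $L=k$ is bankruptcy prohibition, since $x(T)\ge0$ implies $x(t)\ge0$ for all $t$ by the supermartingale property.

### 2.3. Problem formulation via tail probabilities

Put $q(u)=F_\rho^{-1}(1-u)$, where $F_\rho^{-1}$ is the quantile function of $\rho$. Since $\mathcal F_T$ is atomless, there is an $\mathcal F_T$-measurable $U$, uniform on $(0,1)$, with $\rho=q(U)$ a.s. (see, e.g., Xu, 2014). Define
$$
h(n)=\int_0^nq(u)\,du,\qquad \ell(p)=\int_{1-p}^1q(u)\,du=\bar\rho-h(1-p).
$$
Both functions are continuous and strictly increasing on $[0,1]$. A *version* of a claim is a claim with the same law and the same premium. The next lemma is the usual rearrangement inequality.

**Lemma 2.1.** *Every claim satisfies $\int_0^\infty\ell(P_Y)dy<\infty$ and*
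$$
\Pi(Y)\le\int_0^\infty h(N_Y)\,dy-\int_0^\infty\ell(P_Y)\,dy. \tag{2.5}
$$
*Equality holds if $Y=G(U)$ with $G$ nondecreasing. If $\rho$ is atomless, such a claim is a.s. equal to each of its versions.*

**Proof.** Let $E$ be an event of probability $n\in(0,1)$. Then
$$
h(n)-\mathbb E[\rho\mathbf 1_E]=\mathbb E\big[(\rho-q(n))(\mathbf 1_{\{U<n\}}-\mathbf 1_E)\big]\ge0,
$$
because the integrand is nonnegative. Equality holds for $E=\{U<n\}$. If $\rho$ is atomless, it holds for no other event, up to null sets. Taking complements gives $\mathbb E[\rho\mathbf 1_E]\ge\ell(\mathbb P(E))$, with the corresponding equality case.

Apply these bounds to $\{Y<-y\}$ and $\{Y>y\}$ and integrate in $y$. In the atomless case, equality in (2.5) determines these events from their probabilities for a.e. $y$, and hence determines $Y$. $\square$

We say that $Y$ is *split at* $z\in[0,1]$ if $\mathbb P(Y<0)\le z$ and $\mathbb P(Y>0)\le1-z$. Every claim is split at $z=\mathbb P(Y<0)$. A feasible claim takes both signs with positive probability, so it can be split only at points of $(0,1)$.

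### 2.4. The feasibility of problem (2.4)

Let $\Delta=\{(p,n):p>0,\ n>0,\ p+n\le1\}$. For $(p,n)\in\Delta$, define a digital bet and its premium by
$$
D_{p,n}=\frac{\mathbf 1_{\{U>1-p\}}}{w_+(p)}-\frac{\mathbf 1_{\{U<n\}}}{w_-(n)},\qquad
R(p,n)=\Pi(D_{p,n})=\frac{h(n)}{w_-(n)}-\frac{\ell(p)}{w_+(p)}.
$$
Then $\widetilde{\mathbb E}(D_{p,n})=0$ and $\widetilde V(D_{p,n})=1/w_+(p)+1/w_-(n)$.

**Proposition 2.1.** *Problem (2.4) is feasible if and only if some $(p,n)\in\Delta$ satisfies $R(p,n)>0$ and $L\,w_-(n)R(p,n)\ge\delta$.*

**Proof.** For such a pair, $\delta D_{p,n}/R(p,n)$ is feasible.

Conversely, let $Y$ be feasible. Put
$$
a=\int_0^\infty w_+(P_Y)dy=\int_0^L w_-(N_Y)dy>0,\qquad \alpha=\frac1a\int_0^\infty\ell(P_Y)dy.
$$
The function $\ell(P_Y)-\alpha w_+(P_Y)$ has integral zero. Hence some value $p=P_Y(y_1)>0$ satisfies $\ell(p)\le\alpha w_+(p)$. By (2.5),
$$
\delta\le\int_0^L[h(N_Y)-\alpha w_-(N_Y)]\,dy.
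$$
So for some value $n=N_Y(y_2)$, the number $e=h(n)-\alpha w_-(n)$ satisfies $e>0$ and $Le\ge\delta$. Then $(p,n)\in\Delta$ and $w_-(n)R(p,n)\ge e$. $\square$

## 3. Optimal solution for the positive and negative parts

In this section the splitting point is fixed. We introduce two auxiliary functions, use them to maximize the Lagrangian, and determine when the negative part has a finite value.

### 3.1. The auxiliary functions

For $z\in[0,1]$ and $s\in\mathbb R$, let
$$
\phi_z(s)=\max_{0\le p\le1-z}\{s\,w_+(p)-\ell(p)\},\qquad
\psi_z(s)=\max_{0\le n\le z}\{h(n)-s\,w_-(n)\}. \tag{3.1}
$$
Denote the smallest maximizers by $p_z(s)$ and $n_z(s)$.

**Lemma 3.1.**

(i) *Both functions are nonnegative, continuous in $(z,s)$, and convex in $s$.*

(ii) *The function $\phi_z$ is nondecreasing and vanishes on $(-\infty,0]$. If $z<1$, it tends to $\infty$. The function $\psi_z$ is nonincreasing with $\psi_z(0)=h(z)$, and both $\psi_z(s)$ and $n_z(s)$ tend to $0$ as $s\to\infty$. Each of $\phi_z,\psi_z$ is strictly monotone where it is positive.*

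(iii) *The function $p_z$ is nondecreasing and $n_z$ is nonincreasing. For all but countably many $s$, the maximizers are unique, $\phi_z'(s)=w_+(p_z(s))$ and $\psi_z'(s)=-w_-(n_z(s))$.*

(iv) *At every $s$, the right derivative of $\phi_z$ is the value of $w_+$ at the largest maximizer, and that of $\psi_z$ is $-w_-(n_z(s))$.*

**Proof.** Each function is a maximum of affine functions of $s$, indexed continuously by a compact interval that varies continuously with $z$ and contains $0$. This gives (i).

Since $\psi_z\ge0$, we have $w_-(n_z(s))\le\bar\rho/s$ for $s>0$. Thus $n_z(s)\to0$ and $\psi_z(s)\le h(n_z(s))\to0$. The rest of (ii) follows from (3.1) and convexity.

The right and left derivatives of such a maximum are the largest and smallest slopes among the maximizers. Since $w_\pm$ are strictly increasing, (iii) and (iv) follow. $\square$

### 3.2. The Lagrangian problem

For $\lambda\ge0$ and $0<u<1$, define
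$$
H_{z,\lambda}(u)=\int_0^\lambda\mathbf 1_{\{u>1-p_z(s)\}}ds-\int_\lambda^\infty\mathbf 1_{\{u<n_z(s)\}}ds. \tag{3.2}
$$
This function is finite, nondecreasing and at most $\lambda$. The first integral vanishes for $u\le z$, and the second for $u\ge z$. For $\nu>0$, put
$$
Y_{z,\lambda,\nu}=\max\{\nu H_{z,\lambda}(U),-L\},\qquad
\Lambda_z(\lambda,\nu)=\nu\int_0^\lambda\phi_z\,ds+\nu\int_\lambda^{\lambda+L/\nu}\psi_z\,ds. \tag{3.3}
$$
We set $\psi_z(\infty)=0$.

**Theorem 3.1.** *Let $L\in(0,\infty]$ and suppose that $\Lambda:=\Lambda_z(\lambda,\nu)$ is finite. Write $\hat Y=Y_{z,\lambda,\nu}$.*

(i) *$\hat Y$ is a claim split at $z$, and*
$$
\widetilde{\mathbb E}(\hat Y)=\nu\,[\phi_z(\lambda)-\psi_z(\lambda)+\psi_z(\lambda+L/\nu)]. \tag{3.4}
$$
*If $L=\infty$, then $\widetilde V(\hat Y)=2\nu\Lambda$.*

(ii) *Every claim $Y\ge-L$ split at $z$ satisfies*
$$
\Pi(Y)+\lambda\widetilde{\mathbb E}(Y)-\frac{\widetilde V(Y)}{2\nu}\le\Lambda. \tag{3.5}
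$$
*Equality holds if and only if $Y$ is a version of $\hat Y$.*

**Proof.** (i) By the monotonicity of $p_z$ and $n_z$, for a.e. $y>0$,
$$
P_{\hat Y}(y)=p_z(\lambda-y/\nu),\qquad N_{\hat Y}(y)=n_z(\lambda+y/\nu)\mathbf 1_{\{y<L\}}. \tag{3.6}
$$
Integrating with Lemma 3.1(iii) gives (3.4). If $L<\infty$, then $\hat Y$ is bounded and hence a claim.

If $L=\infty$, Fubini's theorem gives
$$
\int_0^\lambda(\lambda-s)w_+(p_z(s))ds=\int_0^\lambda\phi_z\,ds,\qquad
\int_\lambda^\infty(s-\lambda)w_-(n_z(s))ds=\int_\lambda^\infty\psi_z\,ds.
$$
Therefore $\widetilde V(\hat Y)=2\nu\Lambda$. Moreover, $h(n_z(s))=\psi_z(s)+s\,w_-(n_z(s))$ is integrable on $(\lambda,\infty)$, so $\mathbb E[\rho\hat Y^-]<\infty$. Since $\hat Y\le\nu\lambda$, it is a claim.

(ii) By (2.3) and (2.5), the left side of (3.5) is at most
$$
\int_0^\infty\big[(\lambda-\tfrac y\nu)w_+(P_Y)-\ell(P_Y)\big]dy+\int_0^L\big[h(N_Y)-(\lambda+\tfrac y\nu)w_-(N_Y)\big]dy.
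$$
We have $P_Y\le1-z$ and $N_Y\le z$. The integrands are therefore at most $\phi_z(\lambda-y/\nu)$ and $\psi_z(\lambda+y/\nu)$, which proves (3.5).

For $\hat Y$, all these bounds are equalities by Lemma 2.1 and (3.6), so (3.5) is an equality for every version of $\hat Y$. Conversely, equality forces $P_Y(y)$ and $N_Y(y)$ to be maximizers for a.e. $y$ in the respective ranges. By Lemma 3.1(iii) they are then given by (3.6), so $Y$ has the law of $\hat Y$. Equality in (3.5) now gives $\Pi(Y)=\Pi(\hat Y)$. $\square$

**Remark 3.1.** Up to signs, $\phi_z$ and $\psi_z$ are Legendre transforms of restrictions of $\ell\circ w_+^{-1}$ and $h\circ w_-^{-1}$. For each part separately, (3.2) is thus a dual form of the envelope construction of Xia and Zhou (2016) and Xu (2016). This form makes the two parts easy to merge.

### 3.3. Finiteness of the negative part

Define
$$
I_z=\int_0^z\frac{q(u)h(u)}{w_-(u)}\,du,\qquad I=I_1. \tag{3.7}
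$$
For $z>0$ we have $\int_z^1qh/w_-\,du\le\bar\rho^2/w_-(z)$, so $I_z$ is finite exactly when $I$ is. The following estimate is a form of the duality for monotone functions of Sawyer (1990). We include a direct proof.

**Proposition 3.1.** *For $0<z\le1$, we have $I_z/4\le\int_0^\infty\psi_z\,ds\le I_z$.*

**Proof.** For $\eta>0$, let $b(\eta)=\sup_{0<n\le z}(h(n)-\eta)^+/w_-(n)$. For $s>0$, the inequality $\psi_z(s)>\eta$ is equivalent to $s<b(\eta)$. Hence $\int_0^\infty\psi_z\,ds=\int_0^\infty b\,d\eta$.

For $0<n\le z$,
$$
\frac{(h(n)-\eta)^+}{w_-(n)}=\int_0^n\frac{q(u)}{w_-(n)}\mathbf 1_{\{h(u)>\eta\}}du\le\int_0^z\frac{q(u)}{w_-(u)}\mathbf 1_{\{h(u)>\eta\}}du.
$$
Taking the supremum in $n$ and integrating in $\eta$ gives the upper bound. For the lower bound, substitute $\eta=h(u)/2$, $0<u<z$, and use $b(h(u)/2)\ge h(u)/(2w_-(u))$. $\square$

## 4. The optimal attainable wealth

We now merge the two parts and optimize over the splitting point. Section 4.1 treats $L=\infty$, Section 4.2 treats $L<\infty$, and Section 4.3 studies the optimal splitting points.

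### 4.1. The optimal wealth without a loss limit

Define
$$
A(z)=2\int_0^\infty\min\{\phi_z(s),\psi_z(s)\}\,ds,\qquad A^*=\sup_{0<z<1}A(z). \tag{4.1}
$$
These quantities depend only on $w_\pm$ and the law of $\rho$. The following is our main result.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, let $w_\pm$ be distortions as in Definition 2.1, and let $L=\infty$. Then*
$$
V^*=\frac{(k\bar\rho-x_0)^2}{A^*}, \tag{4.2}
$$
*where $1/0=\infty$ and $1/\infty=0$. The value is the same if only bounded claims are allowed. Exactly one of the following cases occurs.*

(i) *$R\le0$ on $\Delta$. Then $A^*=0$ and the problem is infeasible.*

(ii) *$I=\infty$. Then the problem is feasible, $V^*=0$, and there is no optimal solution.*

(iii) *$R>0$ somewhere on $\Delta$ and $I<\infty$. Then $0<A^*<\infty$, and $\mathcal Z=\{z:A(z)=A^*\}$ is a nonempty compact subset of $(0,1)$. For $z\in\mathcal Z$, the equation $\phi_z(\lambda)=\psi_z(\lambda)$ has a unique root $\lambda_z>0$. The optimal solutions are exactly the versions of*
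$$
\frac{k\bar\rho-x_0}{A^*}\,H_{z,\lambda_z}(U),\qquad z\in\mathcal Z. \tag{4.3}
$$

*In case (iii), every optimal solution is square integrable if $\int_0^\infty s\,n_1(s)ds<\infty$, and none is otherwise. Every optimal solution is bounded if $\sup_{0<n\le1}h(n)/w_-(n)<\infty$, and none is otherwise.*

**Proof.** *Step 1: the lower bound.* Let $0<z<1$. By Lemma 3.1, $\phi_z-\psi_z$ is continuous, nondecreasing, negative at $0$, and tends to $\infty$. Let $\lambda_z>0$ be a root. The minimum in (4.1) is $\phi_z$ to the left of $\lambda_z$ and $\psi_z$ to the right. Thus
$$
\Lambda_z(\lambda_z,\nu)=\nu A(z)/2. \tag{4.4}
$$
Let $Y$ be feasible and split at $z$. If $A(z)<\infty$, then (3.5) gives $\delta\le\widetilde V(Y)/(2\nu)+\nu A(z)/2$ for every $\nu>0$. Minimizing over $\nu$, we obtain
$$
\delta^2\le A(z)\widetilde V(Y). \tag{4.5}
$$
This also holds if $A(z)=\infty$. Hence $V^*\ge\delta^2/A^*$.

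*Step 2: the upper bound.* Take $z\in(0,1)$ and $c>0$ such that $A_c:=2\int_0^c\min\{\phi_z,\psi_z\}ds>0$. The function $\phi_z(\lambda)-\psi_z(\lambda)+\psi_z(c)$ is nonpositive at $\lambda=0$ and positive at $\lambda=c$. So it has a root $\lambda\in[0,c)$.

Apply Theorem 3.1 with $\nu=1$ and loss limit $c-\lambda$. This gives a bounded claim $Y$, nondecreasing in $U$, with $\widetilde{\mathbb E}(Y)=0$ and
$$
\Pi(Y)=\tfrac12\widetilde V(Y)+\int_0^\lambda\phi_z\,ds+\int_\lambda^c\psi_z\,ds\ge\tfrac12\big(\widetilde V(Y)+A_c\big).
$$
Thus $\Pi(Y)>0$ and $\Pi(Y)^2\ge A_c\widetilde V(Y)$. The bounded claim $\delta Y/\Pi(Y)$ is feasible, with variance at most $\delta^2/A_c$. Letting $c\to\infty$ and optimizing over $z$ proves (4.2), also for bounded claims.

*Step 3: the three cases.* By (4.2), the problem is feasible exactly when $A^*>0$. Proposition 2.1 now gives (i).

By (4.4) and Proposition 3.1, for $0<z<1$ we have $A(z)=\infty$ exactly when $I=\infty$. Feasible claims have positive variance, so (ii) follows. In particular, (i) and (ii) exclude each other.

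In case (iii), the integrand of (4.1) is continuous in $z$ and dominated by the integrable function $\psi_1$. Hence $A$ is continuous on $[0,1]$. Since $\psi_0=\phi_1=0$, we have $A(0)=A(1)=0<A^*$. So $\mathcal Z$ is a nonempty compact subset of $(0,1)$.

For $z\in\mathcal Z$, the half-lines $\{\phi_z>0\}$ and $\{\psi_z>0\}$ overlap. By Lemma 3.1(ii), $\phi_z-\psi_z$ is strictly increasing, so $\lambda_z$ is unique.

*Step 4: the optimal solutions.* Put $\nu=\delta/A^*$. For $z\in\mathcal Z$, Theorem 3.1 and (4.4) show that the claim (4.3) satisfies
$$
\widetilde{\mathbb E}=0,\qquad \widetilde V=\nu^2A^*=V^*,\qquad \Pi=\nu A^*=\delta.
$$
So it is optimal, as are its versions. Conversely, let $Y$ be optimal and split at $z$. Then (4.5) gives $z\in\mathcal Z$. Also $\Pi(Y)-\widetilde V(Y)/(2\nu)=\delta/2=\Lambda_z(\lambda_z,\nu)$. By Theorem 3.1(ii), $Y$ is a version of (4.3).

*Step 5: integrability.* The claim (4.3) is bounded above. For large $s$ we have $n_1(s)\le z$, and hence $n_z(s)=n_1(s)$. By (3.6), the claim is square integrable exactly when $\int_0^\infty s\,n_1(s)ds<\infty$. It is bounded exactly when $n_1(s)=0$ for large $s$, that is, when $h\le s\,w_-$ for some $s$. $\square$

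**Remark 4.1.** The problem restricted to square-integrable claims also has the value (4.2). It therefore has a solution if and only if case (iii) holds and $\int_0^\infty s\,n_1(s)ds<\infty$.

**Remark 4.2.** Formulas (3.1) and (4.1) show that $V^*$ cannot increase when $w_+$ is raised or $w_-$ is lowered pointwise. The same holds when $\rho$ undergoes a mean-preserving spread, since this raises $h$ and lowers $\ell$.

### 4.2. The optimal wealth with a loss limit

For $L<\infty$, define
$$
v(z)=\sup_{\lambda\ge0,\ \nu>0}2\nu\,[\delta-\Lambda_z(\lambda,\nu)],\qquad 0\le z\le1.
$$
For $0<z<1$, also put
$$
\alpha_z=\inf_{0<p\le1-z}\frac{\ell(p)}{w_+(p)},\qquad \Gamma_z=\psi_z(\alpha_z).
$$
Note that $\phi_z(s)=0$ if and only if $s\le\alpha_z$.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, let $w_\pm$ be distortions, and let $L<\infty$. Suppose that the feasibility condition of Proposition 2.1 holds. Then $V^*=\min_{0<z<1}v(z)$, and optimal solutions exist. Every minimizer $z$ satisfies $\delta\le L\Gamma_z$. The optimal solutions are exactly the versions of the following bounded claims $Y_z$, as $z$ ranges over the minimizers.*

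(i) *If $\delta<L\Gamma_z$, the system*
$$
\phi_z(\lambda)=\psi_z(\lambda)-\psi_z(c),\qquad
\frac{L}{c-\lambda}\Big[\int_\lambda^ch(n_z(s))ds-\int_0^\lambda\ell(p_z(s))ds\Big]=\delta \tag{4.6}
$$
*has a solution with $0\le\lambda<c$. For any such solution, take $Y_z=Y_{z,\lambda,\nu}$ with $\nu=L/(c-\lambda)$.*

(ii) *If $\delta=L\Gamma_z$, the infimum defining $\alpha_z$ is attained. Take $Y_z=L\,w_-(n)D_{p,n}$, where $p$ is its largest minimizer and $n=n_z(\alpha_z)$.*

**Proof.** By (3.5), every feasible claim split at $z$ has variance at least $v(z)$. In particular, $v$ is finite somewhere. As a supremum of continuous functions, $v$ is lower semicontinuous, so it attains its minimum on $[0,1]$.

We have $\Lambda_0(0,\nu)=0$. For large $\lambda$ we have $\Lambda_1(\lambda,\nu)\le L\psi_1(\lambda)<\delta$. Letting $\nu\to\infty$ gives $v(0)=v(1)=\infty$. Likewise, $\Lambda_z(\alpha_z,\nu)\le L\Gamma_z$ gives $v(z)=\infty$ when $\delta>L\Gamma_z$.

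Now fix $z$ with $v(z)<\infty$, and omit the subscript $z$ on $\phi,\psi,\alpha,\Gamma,\Lambda$. It suffices to prove two facts: $Y_z$ is feasible with premium $\delta$ and variance $v(z)$; and every feasible claim split at $z$ with this variance has the law of $Y_z$.

(i) For $c>\alpha$, the function $\phi-\psi$ increases strictly on $[\alpha,c]$. It starts at $-\Gamma<-\psi(c)$ and ends above $-\psi(c)$. So the first equation in (4.6) has a unique root $\lambda(c)\in(\alpha,c)$. This root is continuous in $c$ and bounded above by the zero of $\phi-\psi$.

With $\nu=L/(c-\lambda(c))$, the claim $Y_{z,\lambda(c),\nu}$ has zero behavioral mean by (3.4). By Lemma 2.1 and (3.6), its premium is the left side of the second equation in (4.6). The premium is therefore continuous in $c$. It tends to $0$ as $c\to\infty$, because $h(n_z(s))\to0$. By equality in (3.5), it is at least $\Lambda\ge L\psi(c)$, and $L\psi(c)\to L\Gamma>\delta$ as $c\downarrow\alpha$. Hence (4.6) has a solution.

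For any solution, $Y_z$ is feasible with premium $\delta$, and $\widetilde V(Y_z)=2\nu(\delta-\Lambda)\le v(z)$. Thus $\widetilde V(Y_z)=v(z)$. Any feasible claim split at $z$ with this variance gives equality in (3.5), so it is a version of $Y_z$.

(ii) Let $p\ge0$ be the largest maximizer in the definition of $\phi(\alpha)$, and let $n=n_z(\alpha)$. Put $a_+=w_+(p)$ and $a_-=w_-(n)$. Since $\Gamma>0$, we have $a_->0$. For $g\ge0$ and $\lambda=\alpha+g/\nu$,
$$
2\nu(\delta-\Lambda)=2\int_g^{g+L}\nu\,[\psi(\alpha)-\psi(\alpha+y/\nu)]\,dy-2\int_0^g\nu\,\phi(\alpha+y/\nu)\,dy.
$$
Let $\nu\to\infty$. By Lemma 3.1(iv) and bounded convergence,
$$
v(z)\ge a_-(2gL+L^2)-a_+g^2\qquad\text{for all }g\ge0.
$$
Since $v(z)$ is finite, $a_+>0$. So $p>0$, and $p$ is the largest minimizer defining $\alpha$. Taking $g=La_-/a_+$ gives
$$
v(z)\ge L^2(a_-+a_-^2/a_+)=\widetilde V(Y_z).
$$
Also $\Pi(Y_z)=L[h(n)-\alpha a_-]=L\Gamma=\delta$. Thus $Y_z$ is feasible and $\widetilde V(Y_z)=v(z)$.

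Finally, let $Y$ be feasible and split at $z$. By (2.5) and $\widetilde{\mathbb E}(Y)=0$,
$$
\delta\le\int_0^\infty[\alpha w_+(P_Y)-\ell(P_Y)]dy+\int_0^L[h(N_Y)-\alpha w_-(N_Y)]dy\le L\Gamma=\delta.
$$
Hence $P_Y\le p$ a.e., and $N_Y\ge n$ a.e. on $(0,L)$. It follows that $a:=\int w_+(P_Y)dy=\int w_-(N_Y)dy\ge La_-$.

The loss part of $\widetilde V(Y)$ is at least $L^2a_-$, with equality only if $N_Y=n$ a.e. on $(0,L)$. Since $0\le w_+(P_Y)\le a_+$, the gain part is at least $a^2/a_+$, with equality only if $w_+(P_Y)=a_+\mathbf 1_{(0,a/a_+)}$ a.e. So $\widetilde V(Y)=v(z)$ forces $Y$ to have the law of $Y_z$. $\square$

**Remark 4.3.** Under bankruptcy prohibition, $L=k$. By Proposition 2.1 and Theorem 4.2, a target $k>x_0/\bar\rho$ then has an optimal portfolio if and only if
$$
k\Big[\ell(1-n)+\frac{w_-(n)\ell(p)}{w_+(p)}\Big]\le x_0\qquad\text{for some }(p,n)\in\Delta.
$$
No condition on $I$ is needed.

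### 4.3. The optimal splitting point

Let $L=\infty$ again. For differentiable distortions, put
$$
M_+(u)=\frac{q(u)}{w_+'(1-u)},\qquad M_-(u)=\frac{q(u)}{w_-'(u)},\qquad M_0=\sqrt{M_+M_-}.
$$
The functions $M_\pm$ are those of Bi et al. (2018). When they are monotone, their geometric mean decides where gains and losses occur.

**Theorem 4.3.** *In the setting of Theorem 4.1, suppose that $I<\infty$ and that $w_\pm$ are $C^1$ on $(0,1)$ with positive derivatives. Suppose also that $M_\pm$ are nonincreasing and $M_0$ is strictly decreasing. Then case (iii) holds. Up to versions, the unique optimal claim is $(\delta/A^*)H(U)$, where*
$$
H=(\lambda-M_+)^+\mathbf 1_{\{M_0<\lambda\}}-(M_--\lambda)^+\mathbf 1_{\{M_0>\lambda\}}
$$
*and $\lambda$ is the unique positive root of*
$$
\int_{\{M_0<\lambda\}}(\lambda-M_+(u))^+w_+'(1-u)\,du=\int_{\{M_0>\lambda\}}(M_-(u)-\lambda)^+w_-'(u)\,du. \tag{4.7}
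$$

**Proof.** The ratio $h(n)/w_-(n)$ is the $w_-'$-weighted average of $M_-$ over $(0,n)$. By monotonicity it is at least the average over $(0,1)$, which is $\bar\rho$. Similarly, $\ell(p)/w_+(p)\le\bar\rho$. Equality in both at $p=n=1/2$ would make $M_0$ constant. Hence $R(1/2,1/2)>0$, and case (iii) holds.

Since $M_\pm$ are nonincreasing, (3.1) becomes
$$
\phi_z(s)=\int_z^1(s-M_+)^+w_+'(1-u)\,du,\qquad \psi_z(s)=\int_0^z(M_--s)^+w_-'(u)\,du.
$$
Moreover, $H_{z,\lambda}=(\lambda-M_+)^+\mathbf 1_{(z,1)}-(M_--\lambda)^+\mathbf 1_{(0,z)}$ a.e. Put
$$
f=\sqrt{w_+'(1-u)}\,(\lambda-M_+),\qquad g=\sqrt{w_-'(u)}\,(M_--\lambda).
$$
Then
$$
2\Lambda_z(\lambda,1)=\int_z^1(f^+)^2du+\int_0^z(g^+)^2du,\qquad
f-g=\Big(\sqrt{w_+'(1-u)}+\sqrt{w_-'(u)}\Big)(\lambda-M_0).
$$
So $z\mapsto\Lambda_z(\lambda,1)$ is maximized at $z(\lambda)=\mathbb P(M_0(U)>\lambda)$.

Because $M_0$ is strictly decreasing, $z(\lambda)$ is continuous. It goes from $1$ to $0$ as $\lambda$ goes from $0$ to $\infty$. Equation (4.7) says that $\phi_{z(\lambda)}(\lambda)-\psi_{z(\lambda)}(\lambda)=0$. This expression is continuous, equals $-\bar\rho$ at $0$, and tends to $\infty$. So a positive root exists.

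Fix any root $\lambda$ and put $z^*=z(\lambda)$. For every $z$,
$$
A(z)\le2\Lambda_z(\lambda,1)\le2\Lambda_{z^*}(\lambda,1)=A(z^*).
$$
Thus $z^*\in\mathcal Z$, and both inequalities are equalities for $z\in\mathcal Z$. The first equality gives $\lambda_z=\lambda$, which also shows that the root is unique. The second gives $f^+=g^+$ a.e. between $z$ and $z^*$. Since $f\ne g$ there, both positive parts vanish. Hence $H_{z,\lambda_z}=H$ a.e., and Theorem 4.1 completes the proof. $\square$

Without shape conditions, the maximization of $A$ can be far from unimodal.

**Theorem 4.4.** *Let $\rho$ satisfy Assumption 2.1, and let $K\subset(0,1)$ be nonempty and compact. There are distortions for which case (iii) of Theorem 4.1 holds and $\mathcal Z=K$. For $z\in K$, the claim (4.3) is a positive multiple of $D_{1-z,z}$, so different points of $K$ give different optimal laws. If $q$ is smooth on $(0,1)$, the distortions can be taken smooth on $(0,1)$.*

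**Proof.** See Appendix A. $\square$

## 5. Examples

In this section $L=\infty$ and $\rho$ is lognormal, with $\operatorname{Var}(\ln\rho)=\tilde\sigma^2>0$. The standard normal distribution function is $\Phi$. As $u\downarrow0$, we have $q(u)\to\infty$ and $uq(u)\le h(u)=o(u^{1-\epsilon})$ for every $\epsilon>0$.

**Example 5.1.** Let $w_\pm(u)=u$. Then $M_\pm=q$, and (4.7) gives $\lambda=\bar\rho$. Hence $H(U)=\bar\rho-\rho$ and $A^*=\operatorname{Var}(\rho)$. This recovers the classical frontier.

**Example 5.2.** Suppose that $w_\pm(u)\ge cu^\gamma$ near $0$, for some $c>0$ and $\gamma\in(0,1)$. This covers the strictly increasing inverse-S-shaped functions of Tversky and Kahneman (1992) and Prelec (1998).

Here $\ell(p)/w_+(p)\to0$ as $p\downarrow0$, so $R>0$ somewhere. Also $h/w_-$ is bounded, so $I<\infty$. Optimal solutions therefore exist for every $k>x_0/\bar\rho$, and all of them are bounded.

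**Example 5.3.** Let $w_+(p)=p$ and $w_-(n)=\Phi(\Phi^{-1}(n)+\tilde\sigma)=h(n)/\bar\rho$. Then $M_+=q$ and $M_-=\bar\rho$. With $\lambda=\kappa\bar\rho$, Theorem 4.3 gives
$$
H(U)=(\kappa\bar\rho-\rho)\mathbf 1_{\{\rho<\kappa^2\bar\rho\}}-(1-\kappa)\bar\rho\,\mathbf 1_{\{\rho>\kappa^2\bar\rho\}}.
$$
Here $\kappa$ is the unique root in $(0,1)$ of
$$
\kappa\Big[\Phi\Big(\frac{\tilde\sigma}2+\frac{2\ln\kappa}{\tilde\sigma}\Big)+\Phi\Big(\frac{\tilde\sigma}2-\frac{2\ln\kappa}{\tilde\sigma}\Big)\Big]=1.
$$
The optimal wealth jumps from a positive gain to a constant loss at $\rho=\kappa^2\bar\rho$.

**Example 5.4.** Let $w_-(n)=n^\gamma$ with $\gamma\ge1$, and let $w_+$ be any distortion. The problem is feasible, because $h(n)/w_-(n)\ge q(n)\to\infty$ as $n\downarrow0$. The estimates on $q$ and $h$ show that $I<\infty$ exactly when $\gamma<2$.

The function $M_-(u)=q(u)u^{1-\gamma}/\gamma$ is decreasing, so $H_{z,\lambda}=\lambda-M_-$ near $0$. There are thus three regimes.

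| Exponent | Value $V^*$ | Optimal solutions |
|---|---|---|
| $1\le\gamma<3/2$ | positive | exist and are square integrable |
| $3/2\le\gamma<2$ | positive | exist, but none is square integrable |
| $\gamma\ge2$ | zero | do not exist |

Section 7 of Bi et al. (2018) uses $w_\pm(u)=u^2$ and a lognormal kernel, which falls in the last regime. This can be checked directly. For small $n$, the bounded claim $\delta D_{1/2,n}/R(1/2,n)$ is feasible, and its variance is
$$
\delta^2\,\frac{4+n^{-2}}{\big(h(n)n^{-2}-4\ell(1/2)\big)^2}\sim\delta^2\Big(\frac n{h(n)}\Big)^2\longrightarrow0\qquad(n\downarrow0).
$$
The positive curve reported there, computed under a restriction on the parameters, is therefore not the minimal variance.

## 6. The efficient frontier and the efficient strategy

In case (iii) of Theorem 4.1, the frontier is
$$
k=\frac{x_0}{\bar\rho}+\frac{\sqrt{A^*}}{\bar\rho}\sqrt{V^*}.
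$$
This confirms the conjecture in Remark 6.2 of Bi et al. (2018). The quadratic form alone follows from scaling. Theorem 4.1 adds the coefficient and the exact conditions under which it is finite and positive.

Under bankruptcy prohibition, the frontier is given by Theorem 4.2 with $L=k$. If $Y$ is feasible for a target $k'>k$, then $(k/k')Y$ is feasible for $k$. So $V^*$ is strictly increasing over the feasible targets, and every optimal portfolio is efficient. In both cases the strategy is (2.2) with $X=k+Y$, where $Y$ is optimal.

We now make the strategy explicit and add trading constraints. We use the minimal pricing kernel, following He and Zhou (2011); see also Li and Xu (2016).

Suppose that $r,B,\sigma$ are constant, and let $\mathcal C\subset\mathbb R^m$ be a closed convex cone. Let $\hat\theta$ be the Euclidean projection of $\theta$ onto $\sigma^\top\mathcal C$, and assume $\vartheta:=|\hat\theta|>0$. For no-shorting, $\mathcal C=\mathbb R^m_+$, this means that some stock has a positive excess return. Put
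$$
\hat W(t)=\hat\theta^\top W(t)/\vartheta,\qquad \hat\rho(t)=\exp\{-(r+\vartheta^2/2)t-\vartheta\hat W(t)\}.
$$
The *constrained problem* is to minimize $\widetilde V(x(T)-k)$ subject to $\widetilde{\mathbb E}(x(T)-k)=0$ and $x(T)\ge k-L$. The minimum is over progressively measurable, $\mathcal C$-valued portfolios with $\mathbb E\int_0^T|\pi|^2dt<\infty$ and finite behavioral variance.

**Theorem 6.1.** *Under these assumptions, let $k>x_0e^{rT}$ and $L\in(0,\infty]$. The constrained problem has the same value as (2.4) with kernel $\hat\rho(T)$ and $U=\Phi(\hat W(T)/\sqrt T)$. Its optimal terminal wealths are exactly $k+G(U)$, where $G(U)$ is a square-integrable optimal claim for that kernel.*

*For such a claim, put $f(\xi)=k+G(\Phi(\xi/\sqrt T))$ and*
$$
F(t,\xi)=e^{-r(T-t)}\int_{\mathbb R}f\big(\xi-\vartheta(T-t)+y\sqrt{T-t}\big)\,d\Phi(y).
$$
*For $0<t<T$, the optimal wealth and portfolio are*
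$$
x(t)=F(t,\hat W(t)),\qquad \pi(t)=\frac{\partial_\xi F(t,\hat W(t))}{\vartheta}\,(\sigma^\top)^{-1}\hat\theta. \tag{6.1}
$$

**Proof.** Projection onto a closed convex cone gives $\zeta^\top(\theta-\hat\theta)\le0$ for $\zeta\in\sigma^\top\mathcal C$, with equality for $\zeta=\hat\theta$. For a portfolio of the constrained problem,
$$
d(\hat\rho x)=\hat\rho\,\pi^\top\sigma(\theta-\hat\theta)\,dt+\hat\rho\,(\sigma^\top\pi-x\hat\theta)^\top dW.
$$
The drift is nonpositive, and $\sup_t|x(t)|$ and $\sup_t\hat\rho(t)$ are square integrable. So $\hat\rho x$ is a supermartingale. Hence a feasible portfolio yields a square-integrable feasible claim for the kernel $\hat\rho(T)$.

Conversely, let $f$ be any nondecreasing function such that $X=f(\hat W(T))$ is square integrable and $\mathbb E[\hat\rho(T)X]=x_0$. The linear backward equation
$$
dx=(rx+\hat\theta^\top\zeta)dt+\zeta^\top dW,\qquad x(T)=X,
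$$
has a unique square-integrable solution, and $\hat\rho(t)x(t)=\mathbb E[\hat\rho(T)X\mid\mathcal F_t]$ (El Karoui, Peng, & Quenez, 1997). Thus $x(0)=x_0$ and $x(t)=F(t,\hat W(t))$.

For $0<t<T$, the Gaussian integral $F$ is smooth and nondecreasing in $\xi$. Itô's formula gives $\zeta=(\partial_\xi F)\hat\theta/\vartheta$. This vector lies in $\sigma^\top\mathcal C$ and satisfies $\hat\theta^\top\zeta=\theta^\top\zeta$. Hence (6.1) is a square-integrable, $\mathcal C$-valued portfolio that solves (2.1) and replicates $X$.

If (2.4) is feasible, its value is approached by bounded feasible claims that are nondecreasing in $U$ and have premium $\delta$. This follows from Step 2 of Theorem 4.1 when $L=\infty$, and from Theorem 4.2 when $L<\infty$. The two values therefore agree. Finally, $\hat\rho(T)$ is atomless, so Lemma 2.1 and Theorems 4.1 and 4.2 show that every optimal claim is nondecreasing in $U$. This gives the description of the optimal wealths. $\square$

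## 7. Conclusion

For continuous, strictly increasing distortions in a complete market, the behavioral mean-variance problem is governed by three objects. Digital bets decide feasibility, the integral $I$ decides whether a feasible problem has a solution, and the area $A^*$ gives the frontier. With a loss limit, every feasible problem has a solution. Theorems 4.2 and 6.1 answer the bankruptcy and no-shorting questions of Bi et al. (2018), the latter for constant coefficients and at least one positive excess return.

Two questions remain. The first is whether the optimal law is unique for the usual inverse-S-shaped parametric families, which Theorem 4.3 does not cover. The second is how to treat cone constraints with random coefficients, where the replication argument of Theorem 6.1 no longer applies.

## Appendix A. The proof of Theorem 4.4

We look for distortions of the form $w_+=\omega_+(\ell/\bar\rho)$ and $w_-=\omega_-(h/\bar\rho)$. A change of variables in (3.1) gives $A(z)=\bar\rho^2\hat A(h(z)/\bar\rho)$, where $\hat A$ is the area for the distortions $\omega_\pm$ and the kernel $1$. Replacing $K$ by $h(K)/\bar\rho$, we may therefore assume $h(u)=\ell(u)=u$. We first make $A$ constant and maximal on an interval containing $K$, and then perturb.

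*Step 1: the construction.* Choose $a\in(0,1/2)$ with $K\subset(a,1-a)$. Put $J=[a,1-a]$ and $\beta(z)=1+a(z-1/2)$. For $\varepsilon>0$ and $z\in J$, let $\gamma(z)$ be the root below $\beta(z)$ of
$$
(\beta-\gamma)^2=\varepsilon^2\Big(\frac\beta z+\frac\gamma{1-z}\Big).
$$
The quadratic formula shows that $\gamma$ is smooth and tends to $\beta$ in $C^1(J)$ as $\varepsilon\downarrow0$. Fix $\varepsilon$ so small that $\gamma'>0$ on $J$, $\gamma(a)>1-a$ and $\gamma(1-a)>1$.

For $z\in J$, set
$$
\omega_-(z)=\frac z{\beta(z)},\qquad \omega_+(1-z)=\frac{1-z}{\gamma(z)}.
$$
Extend both functions affinely on $[0,a]$ and $[1-a,1]$, with values $0$ at $0$ and $1$ at $1$. They are piecewise smooth distortions, with slopes bounded away from zero.

*Step 2: the area.* On $(0,1-a]$, the ratio $p/\omega_+(p)$ is nonincreasing and $n/\omega_-(n)$ is nondecreasing. Hence
$$
\phi_z(s)=[s\,\omega_+(1-z)-(1-z)]^+\quad(z\ge a),\qquad
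\psi_z(s)=[z-s\,\omega_-(z)]^+\quad(z\le1-a).
$$
Where these functions are positive, their only maximizers are $1-z$ and $z$, respectively. For $z\in J$, the region under their minimum is a triangle with base $[\gamma(z),\beta(z)]$. Therefore
$$
A(z)=\frac{(\beta(z)-\gamma(z))^2}{1/\omega_+(1-z)+1/\omega_-(z)}=\varepsilon^2.
$$

Let $z<a$. Then $\psi_z=(z/a)\psi_a$, which vanishes for $s\ge1$ because $\beta(a)<1$. For $s\le1$, the function $s\,\omega_+(p)-p$ is affine on $[1-a,1]$ and nonpositive at $1$. So $\phi_z(s)=\phi_a(s)$ for $s\le1$, and $A(z)<\varepsilon^2$.

Let $z>1-a$. Then $\phi_z=\frac{1-z}{a}\phi_{1-a}$, which vanishes for $s\le1$ because $\gamma(1-a)>1$. For $s\ge1$, the same argument gives $\psi_z(s)=\psi_{1-a}(s)$. Again $A(z)<\varepsilon^2$.

*Step 3: the perturbation.* The corners $a$ and $1-a$ lie outside $K\cup(1-K)$. Smooth them locally, from below for $\omega_+$ and from above for $\omega_-$, keeping the slopes positive. Then subtract from $\omega_+$ a smooth nonnegative function with zero set $(1-K)\cup\{0,1\}$. Choose it small enough in $C^1$ to preserve strict monotonicity.

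These changes cannot increase any $\phi_z(s)$ or $\psi_z(s)$ with $s\ge0$. For $z\in K$, they leave both functions and their smallest maximizers unchanged. For $z\in J\setminus K$, they strictly lower $\phi_z$ wherever it was positive, and so strictly lower $A(z)$. Thus $A^*=\varepsilon^2$, case (iii) holds, and $\mathcal Z=K$.

For $z\in K$, the function $p_z$ takes only the values $0$ and $1-z$, and $n_z$ only the values $0$ and $z$. Hence (4.3) is constant on each of $\{U<z\}$ and $\{U>z\}$. It is nonzero, nondecreasing in $U$, and has zero behavioral mean. So it is a positive multiple of $D_{1-z,z}$. $\square$
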